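# Learning from Few Aggregate Scores: Worst-Case Report Complexity of Multi-resource Linear Bandits

Claude

*Autonomous unpublished manuscript*

***Abstract*—A network controller can change its control signals in every time slot, but users rate their service rarely, and each rating sums over resources and over time. We ask how many such reports learning needs. We assume a stationary linear utility in dimension $d$, sub-Gaussian noise, $N$ actions, a known horizon $T$, and a controller that chooses when to request reports. Batched algorithms lead to $O(d\log\log T)$ reports. We show that $O(d\log\log N+\log\log T)$ reports give regret $O(\sqrt{dT\log N})$ on every finite action set. For $d\ge3$ and sufficiently large $N$ with $d^2\le N\le T$, this number is also necessary in the worst case over action sets. Both results follow from upper and lower bounds on the trade-off between regret and reports. The algorithm guesses side information about nearly tied actions and verifies it by randomized time-sharing. It is not computationally efficient. For $K$ resources with $Q$ signals each and additive utility, it needs $O(KQ\log\log(KQ)+\log\log T)$ reports.**

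***Index Terms*—Multi-resource control, linear bandits, aggregate feedback, side information, lower bounds**

## I. Introduction

Open radio access networks separate a fast control loop from a slow one. Zhang *et al.* [1] use this separation to learn signals that reshape elastic user demand. Their slow loop selects one of $Q$ signals for each of $K$ resources, holds the selection for $\chi$ slots, and receives one satisfaction score for the period. Their fast loop supplies side information, such as ranges containing the unknown utilities. The scheme collects $T/\chi$ scores, and its regret bound grows with $\chi$.

This raises a basic question: *how few scores suffice to learn as well as if every slot were rated?* We let the controller choose when to request a score, which we call a *report*, and let it change signals between reports. There are three **research challenges**.

*A report is a single number.* Elimination algorithms refine $d$ parameters at about $\log\log T$ levels of accuracy. Measuring every parameter at every level takes order $d\log\log T$ reports.

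*There is no sparsity to exploit.* The parameter is arbitrary, and the surviving actions may span all $d$ dimensions at every level.

*A report can carry many bits.* A long mixture of actions reveals a real number to high precision. A lower bound must limit how much the controller can pack into it.

Let $R^*$ be the minimax regret with $M$ reports, for the worst set of at most $N$ actions in $\mathbb R^d$, and put $Z=\min\{N,T\}$. For absolute constants $c,C>0$, whenever $d\ge3$, $Z\ge\max\{d^2,16\}$ and $M\ge Cd$, we prove

$$
c\sqrt{dT}\;Z^{\exp(-CM/d)}\,T^{\exp(-CM)}\;\le\;R^*\;\le\;C\sqrt{dT\log N}\;Z^{\exp(-cM/d)}\,T^{\exp(-cM)}. \tag{1}
$$

Our **technical contributions** are as follows.

First, we give an algorithm that attains the upper bound on every finite action set (Theorem 1). It guesses $d$ ranges for utility differences and tests all guesses on the same random mixtures of actions.

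Second, we prove a potential inequality across scales (Lemma 1). It implies that a correct guess mispredicts only $O(d)$ reports in total, however many levels of accuracy are visited.

Third, we construct action sets on which each of order $\log\log Z$ levels costs $\Omega(d)$ reports (Theorem 2).

Finally, we deduce that the worst-case number of reports for regret $O(\sqrt{dT\log N})$ is $\Theta(d\log\log N+\log\log T)$, for $d\ge 3$ and large $N$ with $d^2\le N\le T$ (Corollary 1).

Section II reviews earlier work and Section III gives the model. Sections IV and V prove the two bounds, and Section VI concludes.

## II. Related Work

**Linear bandits** with feedback in every slot are treated in [2], [3]. Elimination with optimal designs has regret of order $\sqrt{dT\log N}$, up to logarithmic terms from the confidence level. We avoid those terms by charging a failed phase only for the gaps still active, as Wang [4] does.

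**Batched bandits** limit how often the policy is updated, but reveal all rewards of a batch. Order $\log\log T$ batches are necessary and sufficient for near-optimal regret with independent arms [5], [6], and suffice for linear bandits [7], [8]. Using one report per design point, with designs sparsified by [9], gives $O(d\log\log T)$ reports. This is the best bound we know how to derive from earlier work.

**Switching constraints** cover every policy that holds its action between reports, including the protocol of [1]. Simchi-Levi and Xu [10] show that near-optimal regret on $d$ independent arms needs $\Omega(d\log\log T)$ switches. Theorem 1 shows that this barrier does not apply to reports when actions can be mixed. Theorem 2 shows that it returns for sufficiently rich action sets.

**Aggregate or compressed feedback** has been studied with anonymous delays [11], with averages over regions [12], and under bit budgets [13]. The closest recent model is that of Lau *et al.* [14], where an agent sees all rewards in a fixed-length batch and returns one bit. Our reports are plain sums over windows of the controller's choice.

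**Our tools** have several sources. Checking a vector by a random linear test goes back to Freivalds [15]. Searching over short descriptions that explain random measurements is the idea of universal compressed sensing [16], and random projections were used for sparse bandits in [17]. Our correct guess is a barycentric spanner [18] of rescaled constraints, in the spirit of a Dikin ellipsoid [19]. Lemma 1 is a truncated form of the elliptical potential [2].

## III. Problem Model

Resource $k\in\{1,\dots,K\}$ has a finite menu $\mathcal A_k\subset\mathbb R^d$ of *signals*. An *action* selects one signal per resource, and its feature vector is their sum. Write

$$n=\sum_k|\mathcal A_k|,\qquad N=\prod_k|\mathcal A_k|\ge2 .$$

The case $K=1$ is a general finite linear bandit. One-hot features with $d=n=KQ$ give the utility model of [1].

An unknown $\theta\in\mathbb R^d$ satisfies $|\langle a,\theta\rangle|\le1$ for every action $a$. In slot $t$ the controller plays $a_t$ and earns $\langle a_t,\theta\rangle+\eta_t$. The noise $\eta_t$ is centered and 1-sub-Gaussian conditional on $a_t$ and the past.

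Utilities are not observed. After any slot the controller may request a **report**, which is the sum of the utilities since the previous report. An *$M$-report policy* knows the menus and $T$, may randomize, and never requests more than $M$ reports. Its regret is

$$\mathrm{Reg}=T\max_a\langle a,\theta\rangle-\mathbb E\sum_{t=1}^T\langle a_t,\theta\rangle .$$

The *gap* of a signal $a\in\mathcal A_k$ is $\max_{a'\in\mathcal A_k}\langle a'-a,\theta\rangle$. The gap of an action is the sum of the gaps of its signals and is at most 2. Logarithms are natural, $\log^+=\max\{\log,0\}$, and $\|v\|_A^2=v^{\mathsf T}Av$.

## IV. A Guess-and-Verify Framework

### A. Time-sharing with Guessed Side Information

Fix a tolerated regret factor $\Lambda\ge2$ and assume $T\ge16$. By passing to the span of the signals, assume $d\le n$. Put $\varepsilon=\sqrt{d\log N/T}$. We may assume $\varepsilon<1$, since otherwise every policy has regret at most $2T\varepsilon$. Define

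$$x_1=2/\varepsilon,\qquad x_{i+1}=x_i^{19/20},\qquad \varepsilon_i=x_i\varepsilon,$$

$$I=1+\Big\lceil20\log^+\frac{\log T}{\log\Lambda}\Big\rceil,\qquad m_0=2^{15}n^2I,\qquad S=200d+321I .$$

Phase $i$ reduces the gaps of the active signals from $\varepsilon_i$ to $\varepsilon_{i+1}$. It is run only if $x_i>\max\{\Lambda,m_0^{20}\}$. Since $x_1\le T$, there are at most $I$ phases. Their parameters are

$$m_i=\lceil x_i^{1/20}\rceil,\quad \tau_i=\frac{\varepsilon_{i+1}}{16},\quad \sigma_i=\frac{\tau_i}{m_i},\quad \ell_i=\Big\lceil\frac{8nm_i^2}{\sigma_i^2}\Big\rceil,\quad q_i=320+\Big\lceil\frac{8d\log m_0}{\log m_i}\Big\rceil .$$

In every phase,

$$m_i\ge m_0\ge48(d+S),\qquad \varepsilon_i/\varepsilon_{i+1}\le m_i. \tag{2}$$

Let $\mathcal W$ be the set of differences of two signals from the same menu. A **guess** is a list of at most $d$ pairs $(w,j)\in\mathcal W\times\{1,\dots,I\}$. Each pair asserts the range $|\langle w,\theta\rangle|\le\varepsilon_j$. There are at most $(n^2I+1)^d\le m_0^d$ guesses.

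---

**Algorithm 1: Guess and Verify.** Initially all signals are active. Phase $i$ proceeds as follows.

1. Choose a base action $(b^1,\dots,b^K)$ of active signals. Play it for $nm_i\ell_i$ slots and request a report $Y_0$.
2. For $s=1,2,\dots$, perform the following *probe*.
   - Each guess $h$ forms an estimate $\theta_{h,s}$. It is the minimum-norm vector satisfying the ranges in $h$ and $|y-\langle z,\theta_{h,s}\rangle|\le\sigma$ for every triple $(z,y,\sigma)$ stored in this or an earlier phase. Use $0$ if no such vector exists.
   - For each active signal $a\in\mathcal A_k$, draw $g_{k,a}$ independently and uniformly from $\{1,\dots,m_i\}$. Play the base action with $b^k$ replaced by $a$ for $g_{k,a}\ell_i$ slots. Pad with the base action to a total of $nm_i\ell_i$ slots and request a report $Y$.
   - Store $(z,y,\sigma_i)$, where $z=\sum_{k,a}g_{k,a}(a-b^k)$ and $y=(Y-Y_0)/\ell_i$. Call $h$ *right* on this probe if $|y-\langle z,\theta_{h,s}\rangle|\le\tau_i$, and *wrong* otherwise.
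   - If $S$ triples are stored, *abort* and play the base action until time $T$.
   - If $s\ge q_i$ and some guess $h$ was right on at least $3s/4$ probes of this phase, select it and stop probing.
3. Give each active $a\in\mathcal A_k$ the value $\operatorname{median}_s\langle a-b^k,\theta_{h,s}\rangle$. Deactivate signals whose value is more than $8\tau_i$ below the largest in their menu.

---

**Algorithm interpretation.** A probe measures one random linear function of $\theta$ to accuracy $\sigma_i$. Predictions need only the coarser accuracy $\tau_i$, so a wrong prediction is very informative. A poor estimate rarely predicts correctly, so many guesses can be screened at once. All procedures stop when the horizon ends, which can only decrease the costs bounded below.

### B. Bounding the Number of Wrong Predictions

The usual elliptical potential charges an observation against the largest scale in the sequence. Our scales decrease rapidly, so we truncate the potential at the current scale.

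**Lemma 1.** *Let $D$ be positive definite on a space of dimension at most $d$. Let $\kappa_1\ge\kappa_2\ge\dots>1$, and let $\|v_s\|_{D^{-1}}^2\le\kappa_s$. Put $\Sigma_s=D+\sum_{r<s}v_rv_r^{\mathsf T}$. For every $\gamma>0$, at most $d/\gamma$ indices satisfy $\|v_s\|_{\Sigma_s^{-1}}^2\ge3\kappa_s^\gamma$.*

*Proof of Lemma 1.* Change coordinates so that $D$ is the identity. Let $\lambda_{s,k}\ge1$ be the ordered eigenvalues of $\Sigma_s$, and define

$$\Psi_s=\sum_k\min\Big\{1,\frac{\log\lambda_{s,k}}{\log\kappa_s}\Big\}\in[0,d].$$

Adding $v_sv_s^{\mathsf T}$ decreases no eigenvalue and raises their sum by at most $\kappa_s$. The function $\log\max\{\lambda,\kappa_s\}$ is $1/\kappa_s$-Lipschitz, so its sum over the eigenvalues rises by at most 1. The log-determinant rises by $\log(1+\|v_s\|^2_{\Sigma_s^{-1}})$.

Hence the sum of $\log\min\{\lambda,\kappa_s\}$ never falls, and it rises by at least $\gamma\log\kappa_s$ at each index in the statement. Replacing $\kappa_s$ by $\kappa_{s+1}$ cannot decrease the potential. Each such index therefore adds at least $\gamma$ to $\Psi$. □

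In phase $i$, call an estimate $\hat\theta$ *poor* if $|\langle a-b^k,\hat\theta-\theta\rangle|>4\tau_i$ for some active signal $a\in\mathcal A_k$. A guess is *lucky* on a probe if its estimate is poor but $|\langle z,\hat\theta-\theta\rangle|\le2\tau_i$. The phase **fails** if either of the following occurs:

- the total noise in one of its reports exceeds $\ell_i\sigma_i/2$ in absolute value;
- for some $s\ge q_i$, some guess is lucky on at least $s/4$ of the first $s$ probes.

**Lemma 2.** *Conditional on the history before phase $i$, it fails with probability at most $3x_i^{-2}$.*

*Proof of Lemma 2.* Drop the index $i$. The phase has at most $S+1\le m$ reports. Each violates the noise bound with probability at most $2\exp(-\ell\sigma^2/(8nm))\le2e^{-m}$.

An estimate is fixed before the coefficients of its probe are drawn. If it is poor, condition on all coefficients except that of a signal witnessing this. The $m$ possible values of $\langle z,\hat\theta-\theta\rangle$ are more than $4\tau$ apart. Thus the guess is lucky with conditional probability at most $1/m$.

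A union bound over guesses and subsets of probes bounds the second type of failure by

$$m_0^d\sum_{s\ge q}2^sm^{-s/4}\le2m_0^d\,m^{-q/8}\le2m^{-40}.$$

Since $m\ge2^{15}$, the total is at most $3m^{-40}\le3x^{-2}$. □

**Lemma 3.** *If none of the phases $1,\dots,i$ fails, Algorithm 1 does not abort in them. After phase $i$, every menu retains an optimal signal and every active signal has gap at most $\varepsilon_{i+1}$.*

*Proof of Lemma 3.* Initially all gaps are at most $\varepsilon_1=2$. By induction, assume the conclusion for the earlier phases. Every triple stored through phase $i$ satisfies $|y-\langle z,\theta\rangle|\le\sigma$.

*A correct guess.* For $w\in\mathcal W$, let $j(w)$ be the largest $j\le I$ with $|\langle w,\theta\rangle|\le\varepsilon_j$. Work in the span of $\mathcal W$. Among the vectors $w/\varepsilon_{j(w)}$, choose a basis $f_1,f_2,\dots$ of largest absolute determinant. Let $h^*$ list the corresponding pairs $(w,j(w))$, and put $D=\sum_rf_rf_r^{\mathsf T}$.

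By Cramer's rule, every $w/\varepsilon_{j(w)}$ has coefficients in $[-1,1]$ in this basis. Therefore $\|w\|_{D^{-1}}\le\sqrt d\,\varepsilon_{j(w)}$. A difference of two signals active in phase $j\le i$ has $j(w)\ge j$. By (2), each probe of that phase satisfies

$$\|z/\sigma_j\|_{D^{-1}}\le nm_j\sqrt d\,\varepsilon_j/\sigma_j\le16n^2m_j^3\le m_j^4. \tag{3}$$

*Its wrong predictions.* Before a probe of phase $j$, let $\Sigma=D+\sum zz^{\mathsf T}/\sigma^2$, summed over the stored triples. Both $\theta$ and the estimate $\hat\theta$ of $h^*$ satisfy the constraints that define $\hat\theta$. Hence $\|\hat\theta-\theta\|_\Sigma^2\le4(d+S)$.

If $h^*$ is wrong, then $|\langle z,\hat\theta-\theta\rangle|>\tau_j-\sigma_j\ge\tau_j/2$. Cauchy–Schwarz and (2) give

$$\|z/\sigma_j\|_{\Sigma^{-1}}^2\ge\frac{m_j^2}{16(d+S)}\ge3m_j. \tag{4}$$

Apply Lemma 1 to all probes so far, with $v=z/\sigma_j$, $\kappa=m_j^8$ and $\gamma=1/8$. By (3) and (4), $h^*$ is wrong at most $8d$ times in total.

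*The number of probes.* Suppose phase $j$ reaches a probe $s>q_j$. It did not stop at probe $s-1$, so $h^*$ was wrong more than $(s-1)/4$ times in it, and hence at least $s/4$ times. Also, $\sum_j\log m_0/\log m_j\le\sum_{r\ge0}(19/20)^r=20$. The total number of probes is therefore at most

$$\sum_jq_j+32d\le321I+192d<S,$$

and there is no abort.

*Elimination.* Suppose phase $i$ stops after $s$ probes. A guess that is right with a poor estimate is lucky. The selected guess was right at least $3s/4$ times and lucky fewer than $s/4$ times. More than half of its estimates are thus not poor, and every median in step 3 has error at most $4\tau_i$. Optimal signals survive, and all survivors have gap at most $16\tau_i=\varepsilon_{i+1}$. □

### C. Regret Analysis

Algorithm 1 loses polynomial factors in $nI$, which is affordable only while $x_i$ is large. We finish with standard elimination, using two published facts.

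- *Kiefer–Wolfowitz* [20]. Every finite $\mathcal B\subset\mathbb R^d$ has a distribution $\pi^*$ with $\max_{a\in\mathcal B}\|a\|^2_{V(\pi^*)^{-1}}\le d$. Here $V(\pi)=\sum_a\pi(a)aa^{\mathsf T}$, and the inverse is taken on the span of $\mathcal B$.
- *Batson–Spielman–Srivastava* [9]. If $V=\sum_ru_ru_r^{\mathsf T}$ in dimension $p$, there are weights $s_r\ge0$, at most $4p$ of them nonzero, with $V\preceq\sum_rs_ru_ru_r^{\mathsf T}\preceq9V$.

Apply the second fact to the vectors $\sqrt{\pi^*(a)}\,(a,1)$. The last coordinate shows that the reweighted design has mass at most 9. Normalizing gives a distribution $\pi$ with

$$|\operatorname{supp}\pi|\le8d,\qquad \max_{a\in\mathcal B}\|a\|^2_{V(\pi)^{-1}}\le9d. \tag{5}$$

---

**Algorithm 2: Final Elimination.** Let $i$ be the first phase that Algorithm 1 does not run. Let $\mathcal B$ contain all actions made of active signals, and put $x=\min\{x_1,nx_i\}$. Let $x_0\ge16$ be a sufficiently large absolute constant. While $x>\max\{\Lambda,x_0\}$:

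1. Choose $\pi$ as in (5). Play each support point $a$ for $\lceil\pi(a)Tx^{-5/4}\rceil$ slots, with one report per point.
2. Compute the least-squares estimate, which depends only on these reports. Remove actions whose estimated utility is more than $x^{3/4}\varepsilon/2$ below the best in $\mathcal B$.
3. Replace $x$ by $x^{3/4}$.

Then play any action of $\mathcal B$ until time $T$.

---

**Theorem 1 (Regret Bound).** *There are absolute constants $c,C>0$ with the following property. For all menus as in Section III, all $T\ge16$ and all $M\ge Cd$, there is an $M$-report policy such that, for every admissible $\theta$,*

$$\mathrm{Reg}\le C\sqrt{dT\log N}\;\min\{n,T\}^{\exp(-cM/d)}\;T^{\exp(-cM)}.$$

For fixed menus, the excess exponent of $T$ decays exponentially in $M$, at a rate independent of $d$. The middle factor depends on the number $n$ of signals, which can be exponentially smaller than $N$.

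*Proof of Theorem 1.* Run Algorithm 1 and then, unless it aborts, Algorithm 2. We first analyze a general $\Lambda\ge2$.

*Cost of Algorithm 1.* If no earlier phase failed, every action played in phase $i$ has gap at most $n\varepsilon_i$. By (2), the phase lasts at most

$$nm_i^2\ell_i\le16n^2m_i^4/\sigma_i^2\le2^{12}n^2m_i^8/\varepsilon_i^2$$

slots. Its regret is at most $m_i^{10}/\varepsilon_i\le2^{10}x_i^{-1/2}/\varepsilon$. Moreover $1/\varepsilon\le2T\varepsilon$, because $T\varepsilon^2\ge\log2$.

Active sets only shrink. If phase $i$ is the first to fail, the regret from its start onward is at most $Tn\varepsilon_i$. By Lemma 2 and $n\le x_i^{1/2}$, this contributes at most $3x_i^{-1/2}T\varepsilon$ in expectation. The $x_i$ at least halve from phase to phase, so these costs sum to $O(T\varepsilon)$.

*Cost of Algorithm 2.* Suppose Algorithm 1 has no failure. By Lemma 3, $\mathcal B$ initially contains an optimal action and has gaps at most $x\varepsilon$. An iteration preserves this property unless some estimated utility has error above $x^{3/4}\varepsilon/4$. By (5), this has probability at most

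$$2N\exp(-x^{1/4}\log N/288)\le x^{-2}\qquad(x\ge x_0).$$

A first failure at level $x$ thus contributes at most $T\varepsilon/x$. The iteration itself costs at most $T\varepsilon x^{-1/4}+8dx\varepsilon$.

The levels at least halve, $x\varepsilon\le2$, and $d\le2T\varepsilon$. These costs therefore sum to $O(T\varepsilon)$. The final action costs at most $\max\{\Lambda,x_0\}T\varepsilon$. Altogether, $\mathrm{Reg}=O(\Lambda T\varepsilon)$.

*Reports.* Algorithm 1 always uses at most $S+I=O(d+I)$ reports. Algorithm 2 starts with $x\le\min\{T,nm_0^{20}\Lambda\}$, so it uses

$$O\Big(d+d\log^+\frac{\log\min\{nI,T\}}{\log\Lambda}\Big)$$

reports. If $I\le n^2$, replacing $nI$ by $n$ changes this by $O(d)$. If $I>n^2\ge d^2$, the whole expression is $O(I)$. For an absolute constant $C_1$, the total is at most

$$C_1\Big(d+d\log^+\frac{\log\min\{n,T\}}{\log\Lambda}+\log^+\frac{\log T}{\log\Lambda}\Big). \tag{6}$$

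Take $c=1/(4C_1)$ and $\Lambda=\max\{2,\ \min\{n,T\}^{\exp(-cM/d)},\ T^{\exp(-cM)}\}$. Then (6) is at most $C_1(d+2cM)$, which is at most $M$ when $M\ge2C_1d$. □

## V. Lower Bound Analysis

We now show that both extra factors in Theorem 1 are needed. In this section $K=1$ and the noise is independent standard Gaussian.

**Theorem 2 (Lower Bound).** *There are absolute constants $c,C>0$ with the following property. Let $d\ge3$, $Z=\min\{N,T\}\ge d^2$ and $M\ge d$. There is a set of at most $N$ actions in $\mathbb R^d$ on which every $M$-report policy has, for some admissible $\theta$,*

$$\mathrm{Reg}\ge c\sqrt{dT}\;Z^{\exp(-CM/d)}\;T^{\exp(-CM)}.$$

The main construction has about $d/2$ services. Each has a known convex cost and an unknown value per unit, written in digits of decreasing length. Each digit position must be learned during its own time interval, and one report in that interval conveys only a constant number of digits on average.

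### A. Hard Instances

Put $b=\lfloor(d-1)/2\rfloor\ge d/4$ and $\zeta=\sqrt{b/T}\le T^{-1/4}$. Fix $\lambda\ge4$ and an integer $J\ge1$. Define

$$B_{J+1}=\lceil200\lambda\rceil,\qquad B_j=B_{j+1}^{14},\qquad\text{and assume }B_1\le Z^{1/40}. \tag{7}$$

With $p_0=1$, set for $1\le j\le J$

$$p_j=\prod_{l\le j}(3B_l)^{-1},\qquad \gamma_j=B_j^5\zeta,\qquad \delta_j=2\gamma_j/p_j .$$

These definitions give $p_i/p_j\le B_{i+1}^2$ for $i<j$, and $\delta_j\ge6B_{j+1}\delta_{j+1}$ for $j<J$. Let

$$\Omega=\Big\{\sum_{j=1}^Ju_j\delta_j:\ u_j\in\{0,\dots,3B_j-1\}\Big\}.$$

A *$j$-cell* consists of the points with given first $j$ digits. It contains a fraction $p_j$ of $\Omega$. By downward induction, a $(j-1)$-cell has diameter at most $3B_j\delta_j$, and a $j$-cell has diameter at most $\delta_j/2$.

Let $U$ be uniform on $\Omega$, with distribution function $F$. For $x\in\Omega$ and real $\xi$, define

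$$G_\xi(x)=\mathbb E(\xi-U)^+-\xi F(x)+\mathbb E[U\mathbf 1\{U\le x\}].$$

Equivalently, $G_\xi(x)=\mathbb E\big[|\xi-U|\,\mathbf 1\{\min(x,\xi)<U\le\max(x,\xi)\}\big]$. In particular, $G_\xi\ge0$, and $G_\xi(\xi)=0$ for $\xi\in\Omega$.

An action $(k,x)$ selects a service $k\le b$ and a level $x\in\Omega$. Its feature vector is

$$F(x)\,\mathbf e_{2k-1}+\mathbf e_{2k}-\mathbb E[U\mathbf 1\{U\le x\}]\,\mathbf e_{2b+1}.$$

Given $\xi_1,\dots,\xi_b\in\Omega$, take $\theta_{2k-1}=\xi_k$, $\theta_{2k}=-\mathbb E(\xi_k-U)^+$ and $\theta_{2b+1}=1$. The mean utility of $(k,x)$ is then $-G_{\xi_k}(x)$. There are $b/p_J\le bB_1^2\le N$ actions. Every mean has absolute value at most $3B_1\delta_1=18B_1^7\zeta\le1$.

Call $\xi\in\Omega$ *central* if all its digits are congruent to 1 modulo 3.

**Lemma 4.** *Let $\xi$ be central, $x\in\Omega$ and $1\le j\le J$.*

*(a) If $G_\xi(x)<\gamma_j$, then the $j$th digits of $x$ and $\xi$ differ by at most 1.*

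*(b) If $\xi'\in\Omega$ has the same first $j-1$ digits as $\xi$, then*

$$\big(G_\xi(x)-G_{\xi'}(x)\big)^2\le B_j^{17}\zeta^2+\frac{\zeta}{B_j}G_\xi(x).$$

*Proof of Lemma 4.* Let $\mathcal N_i$ be the $i$-cell of $\xi$ together with its two neighbors, and let $\mathcal N_0=\Omega$. By centrality, both neighbors lie in the $(i-1)$-cell of $\xi$. If $x\notin\mathcal N_i$, a whole neighboring cell lies between $x$ and $\xi$, at distance at least $\delta_i/2$ from $\xi$. Thus

$$x\notin\mathcal N_i\quad\Longrightarrow\quad G_\xi(x)\ge p_i\delta_i/2=\gamma_i, \tag{8}$$

which proves (a).

For (b), let $i\le j-1$ be the largest index with $x\in\mathcal N_i$. We have

$$G_\xi(x)-G_{\xi'}(x)=\int_{\xi'}^{\xi}\big(F(u)-F(x)\big)\,du .$$

The integrand has absolute value at most $3p_i$, and $|\xi-\xi'|\le3B_j\delta_j$. The squared difference is therefore at most

$$(18B_j\gamma_j\,p_i/p_j)^2\le B_{i+1}^4B_j^{13}\zeta^2 .$$

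If $i=j-1$, this is the first term in (b). Otherwise $B_{i+1}\ge B_j^{14}$, and (8) gives $G_\xi(x)\ge B_{i+1}^5\zeta$. The second term then bounds it. □

### B. Reports Needed at Each Scale

**Lemma 5.** *Assume (7). If an $M$-report policy has regret at most $R=\lambda\sqrt{bT}$ for every admissible parameter on this action set, then $M\ge bJ/136$.*

*Proof of Lemma 5.* Draw $\xi_1,\dots,\xi_b$ independently and uniformly among the central points. Let $\omega_j$ be the vector of their $j$th digits. Put $t_j=\lfloor T/B_j^{17}\rfloor\ge T/(2B_j^{17})$.

Fix $j\le J$. Let $M_j$ count the reports requested in $(t_j,t_{j+1}]$. Let $\mathcal H$ consist of the policy's random seed and all reports up to time $t=t_{j+1}$. We bound the conditional mutual information $\mathsf I=\mathsf I(\omega_j;\mathcal H\mid\omega_1,\dots,\omega_{j-1})$ from both sides.

*Every service must be tried.* Fix the $\xi$'s and a service $k$. Put $\Delta=8R/t$ and $\nu=1/(4\Delta^2)$. Then $\Delta\le B_{j+1}^{18}\zeta\le1$ and $\nu\le t/2$. Let $E$ be the event that service $k$ is played at most $\nu$ times by time $t$.

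Raising $\theta_{2k}$ by $\Delta$ gives another admissible parameter. Under it, $E$ forces a cumulative gap of at least $t\Delta/2=4R$, so $E$ has probability at most $1/4$.

The event $E$ is decided before any reward of service $k$ beyond the first $\lfloor\nu\rfloor$ is generated. Up to that point, the divergence between the two reward histories is at most $\nu\Delta^2/2=1/8$. By Pinsker's inequality, $E$ has probability at most $1/2$ under the original parameter.

*The digits must be learned.* Pick a uniformly random play $(k,x)$ of service $k$ up to time $t$. Estimate the $j$th digit of $\xi_k$ by the central digit nearest to the $j$th digit of $x$. If there is no such play, estimate arbitrarily.

By Lemma 4(a), every play that gives a wrong estimate has gap at least $\gamma_j$. Averaged over $k$, the success probability is therefore at least

$$\frac12-\frac{R}{b\gamma_j\nu}\ \ge\ \frac12-\frac{4\lambda B_{j+1}^{36}}{B_j^5}\ \ge\ \frac14 .$$

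The actions up to time $t$ are functions of $\mathcal H$, and the digits are independent and uniform on $B_j$ values. Fano's inequality gives

$$\mathsf I\ge b\big(\tfrac14\log B_j-\log2\big). \tag{9}$$

*Reports carry limited information.* Obtain $\xi_k^\circ$ from $\xi_k$ by setting digits $j,\dots,J$ to 1. Let $D_s$ be the difference between the mean utilities of $a_s$ under $\xi$ and under $\xi^\circ$. By Lemma 4(b) and $R\zeta/B_j\le b$, with $\kappa=B_j^{17}$,

$$\mathbb E\sum_{s\le t_j}D_s^2\le2b,\qquad \mathbb E\sum_{s\le T}D_s^2\le2b\kappa. \tag{10}$$

Define a reference law for $\mathcal H$ by running the same policy on artificial reports. A report over a window $W$ equals its mean under $\xi^\circ$ plus $\sqrt{|W|}\,X$, with a fresh random $X$. We take $X$ standard Gaussian if the window ends by time $t_j$, and standard Cauchy otherwise. This law depends only on $\omega_1,\dots,\omega_{j-1}$. Hence $\mathsf I$ is at most the average divergence of the true law of $\mathcal H$ given $\xi$ from it.

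Conditional on the seed and the earlier reports, the next window and its actions are fixed. After centering and scaling, the true report has law $\mathcal N(u_W,1)$, where $u_W=|W|^{-1/2}\sum_{s\in W}D_s$ and so $u_W^2\le\sum_{s\in W}D_s^2$.

The divergence of this law from the standard Gaussian is $u_W^2/2$. By Jensen's inequality, its divergence from the Cauchy law is at most

$$\log\pi+\log(2+u_W^2)-\tfrac12\log(2\pi e)\le\log(2+u_W^2)\le\log\kappa+u_W^2/\kappa .$$

The windows are disjoint, so the chain rule and (10) yield

$$\mathsf I\le3b+17\,\mathbb E[M_j]\log B_j. \tag{11}$$

Since $\log B_j\ge32$, (9) and (11) imply $\mathbb E[M_j]\ge b/136$. The intervals $(t_j,t_{j+1}]$ are disjoint, so summing over $j$ proves the lemma. □

### C. Completing the Lower Bound

*Proof of Theorem 2.* For a large absolute constant $C'$, put $\lambda_1=Z^{\exp(-C'M/d)}$ and $\lambda_2=T^{\exp(-C'M)}$. It suffices to prove a lower bound of order $\max\{\lambda_1,\lambda_2\}\sqrt{dT}$. Indeed, with $C=C'+1$ and $M\ge d$, the two extra factors in the theorem have product at most $\sqrt{\lambda_1\lambda_2}$.

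If $\max\{\lambda_1,\lambda_2\}<2$, use $d$ independent arms. Even with feedback in every slot, the minimax regret for unit-variance Gaussian arms with means in $[0,1]$ is at least $\sqrt{(d-1)T}/27$ when $T\ge d-1$ [3, Theorem 15.2].

Suppose $\lambda_1\ge2$. Take $\lambda=2\lambda_1$ and $J=\lfloor136M/b\rfloor+1\le545M/d$. Then $B_{J+1}\le\lambda_1^{10}$, and for large $C'$,

$$B_1\le Z^{10\cdot14^J\exp(-C'M/d)}\le Z^{1/40}.$$

Since $M<bJ/136$, Lemma 5 gives regret greater than $\lambda\sqrt{bT}\ge\lambda_1\sqrt{dT}$.

Suppose $\lambda_2\ge2$. We use two independent arms and the batching argument of [5], [6]. Put $y=T^{4^{-(M+1)}}$. For large $C'$ we have $y\ge32(M+1)^3\lambda_2$. For $0\le j\le M+1$, let $y_j=y^{4^{M+1-j}}$ and $s_j=\lfloor T/y_j\rfloor\ge1$.

One of the $M+1$ intervals $(s_j,s_{j+1}]$ contains no report. Under $\theta=0$, there are thus an index $j$ and an arm for which the following event has probability at least $1/(2(M+1))$: the interval contains no report, and the arm is played in at most half of it. This event depends only on the seed and the first $s_j$ utilities.

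Give that arm mean $\Delta=1/(2(M+1)\sqrt{s_j})$. By Pinsker's inequality, the event still has probability at least $1/(4(M+1))$. Since $s_{j+1}-s_j\ge T/(2y_{j+1})$ and $y_j=y_{j+1}^4$,

$$\mathrm{Reg}\ge\frac{\Delta(s_{j+1}-s_j)}{8(M+1)}\ge\frac{y\sqrt T}{32(M+1)^2}\ge\lambda_2\sqrt{dT}.$$

Choosing the action set that corresponds to the larger of $\lambda_1,\lambda_2$ completes the proof. □

Theorems 1 and 2 together give (1). They also determine the worst-case number of reports.

**Corollary 1 (Report Complexity).**

*(a) For all menus and all $T\ge16$, regret $O(\sqrt{dT\log N})$ is achievable with $O(d\log\log(n+16)+\log\log T)$ reports.*

*(b) For every $C_0$ there is $N_0$ such that the following holds. Let $d\ge3$ and $\max\{d^2,N_0\}\le N\le T$. Guaranteeing regret at most $C_0\sqrt{dT\log N}$ on every set of at most $N$ actions in $\mathbb R^d$ requires $\Omega(d\log\log N+\log\log T)$ reports.*

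*Proof of Corollary 1.* Part (a) is (6) with $\Lambda=2$. For (b), suppose $M$ reports suffice, and apply Theorem 2 with $M'=\max\{M,d\}$. For large $N_0$,

$$e^{-CM'/d}\log N+e^{-CM'}\log T\le\log\big(C_0\sqrt{\log N}/c\big)\le\sqrt{\log N}.$$

Thus $M'\ge d\log\log N/(2C)$ and, since $T\ge N$, also $M'\ge\log\log T/(2C)$. For large $N_0$ the first bound exceeds $d$, so $M'=M$. □

## VI. Concluding Remarks and Other Use-Cases

When a controller can mix actions between reports and choose the report times, dimension and horizon contribute additively to the feedback it needs on any fixed finite action set. Reducing the gaps to within a polynomial factor in $n$ and $\log\log T$ of the final accuracy takes $O(d+\log\log T)$ reports. The remaining refinement can take order $d\log\log N$.

For the additive model of [1], with total mean utility normalized to $[-1,1]$, Corollary 1(a) gives regret $O(K\sqrt{QT\log Q})$ from $O(KQ\log\log(KQ+16)+\log\log T)$ scores. No external side information is needed.

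The results have three limitations. Algorithm 1 enumerates $(nI)^{O(d)}$ guesses. The constants are large, so the bounds describe asymptotic limits. The lower bound is a worst case over action sets, and it does not show that the factor $\log\log(KQ)$ is necessary for the one-hot model.

### A. Other Potential Use-cases

**Routing and matching** have action sets contained in $\{0,1\}^d$, so $N\le2^d$. Under the assumptions of Section III, every such problem admits regret $O(\sqrt{dT\log N})$ with $O(d\log(2d)+\log\log T)$ reports, whatever its combinatorial constraints.

**Fine-grained provisioning** offers many service levels. Taking $N=T$ in Corollary 1(b) shows that $\Omega(d\log\log T)$ reports can then be unavoidable, even with arbitrary time-sharing.

## References

[1] X. Zhang, J. Zuo, Z. Huang, Z. Zhou, X. Chen, and C. Joe-Wong, "Learning with side information: Elastic multi-resource control for the Open RAN," *IEEE J. Sel. Areas Commun.*, 2024.

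[2] V. Dani, T. P. Hayes, and S. M. Kakade, "Stochastic linear optimization under bandit feedback," in *Proc. of COLT*, 2008.

[3] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[4] K. Wang, "Arm elimination is optimal for linear bandits," arXiv:2612.23457, 2026.

[5] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg, "Batched bandit problems," *Ann. Statist.*, vol. 44, no. 2, 2016.

[6] Z. Gao, Y. Han, Z. Ren, and Z. Zhou, "Batched multi-armed bandits problem," in *Proc. of NeurIPS*, 2019.

[7] Y. Ruan, J. Yang, and Y. Zhou, "Linear bandits with limited adaptivity and learning distributional optimal design," in *Proc. of STOC*, 2021.

[8] X. Ren, T. Jin, and P. Xu, "Optimal batched linear bandits," in *Proc. of ICML*, 2024.

[9] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, no. 6, 2012.

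[10] D. Simchi-Levi and Y. Xu, "Phase transitions in bandits with switching constraints," *Management Science*, 2023.

[11] C. Pike-Burke, S. Agrawal, C. Szepesvári, and S. Grünewälder, "Bandits with delayed, aggregated anonymous feedback," in *Proc. of ICML*, 2018.

[12] M. Zhang, R. Tsuchida, and C. S. Ong, "Gaussian process bandits with aggregated feedback," in *Proc. of AAAI*, 2022.

[13] S. Salgia and Q. Zhao, "Distributed linear bandits under communication constraints," in *Proc. of ICML*, 2023.

[14] I. Lau, D. McMorrow, K. Jamieson, and J. Scarlett, "Batched stochastic linear bandits with 1-bit communication constraints," arXiv:2605.30976, 2026.

[15] R. Freivalds, "Probabilistic machines can use less running time," in *Proc. of IFIP Congress*, 1977.

[16] S. Jalali, A. Maleki, and R. G. Baraniuk, "Minimum complexity pursuit for universal compressed sensing," *IEEE Trans. Inf. Theory*, vol. 60, no. 4, 2014.

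[17] A. Carpentier and R. Munos, "Bandit theory meets compressed sensing for high dimensional stochastic linear bandit," in *Proc. of AISTATS*, 2012.

[18] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," in *Proc. of STOC*, 2004.

[19] I. I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Math. Dokl.*, vol. 8, 1967.

[20] J. Kiefer and J. Wolfowitz, "The equivalence of two extremum problems," *Canad. J. Math.*, vol. 12, 1960.
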